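# Sharp Identifiability of Tensor Factorized Higher Order Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what can be learned about a higher order hidden Markov model whose transition probabilities have the low rank factorization of Sarkar and Dunson (2018) and whose emission distributions are nonparametric. The existing theory for these models takes the state space and the order as known. It also needs a nonsingular transition matrix, which rules out any rank reduction at the most distant lag. We remove all three requirements. Let lag $j$ have rank $k_j$ and let $K=\prod_j k_j$. A model with $C$ states and linearly independent emissions is generically identifiable if and only if
$$C\le \max\Big\{2,\;K(K-1)-\sum_j(k_j-1)\Big\}.$$
Thus $s$ lags of rank two identify about $4^s$ states, wherever the lags lie. Up to the threshold, the true model is almost always the unique most parsimonious one among all orders, ranks and state spaces. The lags and their ranks remain generically identifiable beyond the threshold. As a consequence, Bayesian lag selection is consistent for almost every parameter, even with infinitely many states. We also show that $2q+1$ consecutive observations determine the observed process at order $q$, whereas exponentially many can be needed if the emissions are merely distinct.

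**Some Key Words:** Conditional tensor factorization, Generic identifiability, Higher order hidden Markov models, Lag selection, Posterior consistency.

**Short Title:** Identifiability of Higher Order HMMs

## 1 Introduction

A higher order hidden Markov model (HOHMM) has a latent sequence $\{c_t\}$ with values in $[C]=\{1,\dots,C\}$ and an observed sequence $\{y_t\}$. At maximal order $q$, the latent sequence satisfies
$$p(c_t\mid c_{t-1},c_{t-2},\dots)=P(c_t\mid c_{t-q}\cdots c_{t-1}).$$
Given the latent sequence, the $y_t$ are independent with emission distributions $f_{c_t}$. The case $q=1$ is the usual hidden Markov model (HMM).

An unrestricted transition tensor $P$ has $(C-1)C^q$ parameters. Building on Yang and Dunson (2016), Sarkar and Dunson (2018) reduced this number by writing
$$P(c_t\mid c_{t-q}\cdots c_{t-1})=\sum_{h_1=1}^{k_1}\cdots\sum_{h_q=1}^{k_q}\lambda_{h_1,\dots,h_q}(c_t)\prod_{j=1}^q\pi^{(j)}_{h_j}(c_{t-j}).\tag{1}$$
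A lag with $k_j=1$ drops out. They placed priors on all components, favoring small ranks $k_j$, and used the posterior to infer the important lags, the number of states and the emissions together. Such inference presupposes that the observed process determines these quantities.

Their Lemma 1 gives identifiability when $C$ and $q$ are known and the $C^q\times C^q$ transition matrix $\widetilde P$ of the chain of $q$-tuples is nonsingular. After its rows and columns are permuted, $\widetilde P$ is block diagonal with $C\times C$ blocks
$$Q_v(b,c)=P(c\mid bv),\qquad v\in[C]^{q-1}.\tag{2}$$
Under (1), every block has rank at most $k_q$. Nonsingularity therefore requires $k_q=C$, and the restriction $k_q>1$ in their prior does not ensure it. The low rank models that the method is designed to find are not covered, and neither is the selection of lags or states.

The standard nonparametric results for first order HMMs also assume full rank (Gassiat et al., 2016; Alexandrovich et al., 2016), and build on the tensor method of Allman et al. (2009). First order models of reduced rank were studied by Siddiqi et al. (2010), who learn the observed process, and by Huang et al. (2016), who give a sufficient condition for recovering the parameters. Dumont (2014) estimates a hidden context tree with a known state space and parametric emissions. Balsells-Rodas et al. (2026) treat multiple lags in the observation equation of a switching model. None of these works treats a factorization across several latent lags.

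In this article we find the exact number of states that (1) can identify, for every set of lags and every choice of ranks. We then show that the lags and ranks can be identified even when the states cannot.

Two arguments are needed. When $C>\prod_j k_j$, we recover from the observed process one matrix algebra for each lag, of dimension $k_j^2$. The use of algebra isomorphisms to obtain local changes of basis follows the theory of tensor network states (Molnar et al., 2018). There the network is given, while here it must be recovered. This step reduces the problem to the decomposition of a single tensor with one long mode, for which the uniqueness bound is classical (see Bocci et al., 2014). In particular, the first order case of our threshold is essentially a consequence of known results. When $C\le\prod_jk_j$, these algebras are no longer available. We then show directly that no linear change of the emissions, other than a relabeling, preserves the Markov property of order $q$.

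Section 2 sets out the model and the results, and Section 3 discusses them. All proofs are in the Supplementary Materials.

## 2 Tensor Factorized Higher Order Hidden Markov Models

### 2.1 The Model

A *rank profile* is a sequence $\mathbf k=(k_1,k_2,\dots)$ of positive integers whose set of important lags $S=\{j:k_j\ge2\}$ is finite and nonempty. Put
$$q=\max S,\qquad K=\prod_jk_j,\qquad \mathbb R^K=\bigotimes_{j\in S}\mathbb R^{k_j}.$$
As in Sarkar and Dunson (2018), we take $k_j\le C$.

The transition parameter $\theta$ consists of probability vectors $\lambda_h(\cdot)$ on $[C]$, one for each $h\in\prod_{j\in S}[k_j]$, and probability vectors $\pi^{(j)}(c)\in\mathbb R^{k_j}$. It ranges over a closed product of simplices $\Theta_{C,\mathbf k}$. For a state $c$ and a word $u=u_1\cdots u_q$, with $u_q$ the most recent letter, define vectors in $\mathbb R^K$ by
$$\lambda(c)=(\lambda_h(c))_h,\qquad \pi(c)=\bigotimes_{j\in S}\pi^{(j)}(c),\qquad \pi[u]=\bigotimes_{j\in S}\pi^{(j)}(u_{q+1-j}).$$
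Then (1) reads $P(c\mid u)=\pi[u]^{\mathsf T}\lambda(c)$. The set of tensors $P$ obtained in this way has dimension
$$d(C,\mathbf k)=(C-1)K+\sum_j(C-k_j)(k_j-1),\tag{3}$$
as verified in Section S.2.1.

A *model of type* $(C,\mathbf k)$ consists of $\theta\in\Theta_{C,\mathbf k}$, a stationary latent chain with transition tensor $P$, and probability distributions $\mathbf f=(f_1,\dots,f_C)$ on a Polish space. The stationary law is unique when $\theta$ is interior. Two models are *equivalent* if their observed processes have the same law. One is a *relabeling* of the other if their $(P,\mathbf f)$ agree after a permutation of the states.

A property holds for *generic* $\theta$ if it holds at all interior points outside the zero set of a polynomial that does not vanish identically on $\Theta_{C,\mathbf k}$. The number of states is finite unless stated otherwise.

### 2.2 Identifying the States and the Emission Distributions

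Define
$$\kappa(\mathbf k)=K(K-1)-\sum_j(k_j-1),\qquad C^\star(\mathbf k)=\max\{2,\kappa(\mathbf k)\}.$$
The maximum matters only for a single lag of rank two.

**Theorem 1.**

**(a)** *Let $C\le C^\star(\mathbf k)$. The following holds for Lebesgue almost every $\theta\in\Theta_{C,\mathbf k}$ and every linearly independent $\mathbf f$. Any equivalent model, of any type $(C',\mathbf k')$, has $C'\ge C$. If $C'=C$ and $d(C,\mathbf k')\le d(C,\mathbf k)$, then $\mathbf k'=\mathbf k$ and the second model is a relabeling of the first.*

**(b)** *Let $C>C^\star(\mathbf k)$ and $L>1$. There is a nonempty open set of $\theta$ with the following property. Whenever $\mathbf f$ is linearly independent and $f_a\le Lf_c$ for all $a,c$, there is an equivalent model of the same type with a different set of emission distributions. If $C\ge\kappa(\mathbf k)+2$, this holds for generic $\theta$, and there is a continuum of equivalent models with distinct transition tensors and distinct emissions.*

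The competing model in (a) need not be generic, and its order is unrestricted. Some appeal to parsimony is unavoidable, since one can always split a state or enlarge a rank without changing the observed process. The exceptional set does not depend on $\mathbf f$. The domination condition in (b) holds, for some $L$, for categorical emissions with positive probabilities and for densities bounded away from zero and infinity.

| Ranks of the important lags | $2$ | $k\ge3$ | $2,2$ | $3,3$ | $2,2,2$ | $s\ge2$ lags of rank $2$ |
|---|---|---|---|---|---|---|
| $C^\star$ | $2$ | $(k-1)^2$ | $10$ | $68$ | $53$ | $4^s-2^s-s$ |

For comparison, nonsingularity of $\widetilde P$ allows only two states when all ranks equal two.

### 2.3 Identifying the Important Lags

The lags and their ranks are subject to no threshold.

**Theorem 2.** *There are generic sets $\Theta^\circ_{C,\mathbf k}\subset\Theta_{C,\mathbf k}$ with the following property. Suppose that two models with $\theta\in\Theta^\circ_{C,\mathbf k}$, $\theta'\in\Theta^\circ_{C',\mathbf k'}$ and linearly independent emissions are equivalent. Then*
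$$\mathbf k'=\mathbf k,\qquad \min(C',K^2)=\min(C,K^2).$$
*If also $C\le C^\star(\mathbf k)$, the models are relabelings of each other.*

For $C>K$, this rests on a result with checkable hypotheses that allows $C=\infty$ and linearly dependent emissions. For a bounded measurable function $g$, write $f_c(g)=\int g\,df_c$ and define $K\times K$ matrices
$$A_c=\lambda(c)\pi(c)^{\mathsf T},\qquad A(g)=\sum_cf_c(g)A_c,\qquad A=\sum_cA_c.$$
Call a model *regular* if $A$ is invertible and the matrices $A(g)A^{-1}$ generate the full matrix algebra $\mathbb R^{K\times K}$.

**Theorem 3.** *Consider equivalent models of types $(C,\mathbf k)$ and $(C',\mathbf k')$, where $C,C'\le\infty$. Suppose the first is regular, and either the second is regular or $\mathbf k'=\mathbf k$. Then $\mathbf k'=\mathbf k$, and there are invertible $k_j\times k_j$ matrices $\Gamma_j$ such that*
$$A'(g)=\Gamma^{-1}A(g)\Gamma\quad\text{for all }g,\qquad \Gamma=\bigotimes_{j\in S}\Gamma_j.\tag{4}$$

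The proof gives an explicit formula, (S.4), for each $k_j$. Since (4) does not involve the positions of the lags, it also explains why the threshold depends only on their ranks.

### 2.4 Posterior Consistency

Suppose the emissions have densities with respect to a fixed $\sigma$-finite measure, and give them the $L_1$ distance. We consider two classes of priors.

**Finite state priors.** The type $(C,\mathbf k)$ has an arbitrary distribution. Given the type, $\theta$ has a Lebesgue density and $\mathbf f$ is almost surely linearly independent.

**Infinite state priors.** Here $C=\infty$ and $\mathbf k$ has an arbitrary distribution. As in Section 2.6 of Sarkar and Dunson (2018), $\lambda_0$ has a stick-breaking prior, the $\lambda_h$ are independent $\mathrm{DP}(\alpha,\lambda_0)$ given $\lambda_0$, and the $\pi^{(j)}(c)$ are independent Dirichlet vectors. The emissions are independent of $\theta$. Given any shared parameters, they are independent and identically distributed, and every finite subfamily is almost surely linearly independent.

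The conditions on the emissions cover the Normal, Poisson and translated mixture priors of that paper. No upper bound on the order is needed.

**Theorem 4.** *For either class of priors $\Pi$ and for $\Pi$-almost every true parameter, of type $(C_0,\mathbf k_0)$ say,*
$$\Pi(\mathbf k=\mathbf k_0\mid y_{1:T})\to1\quad\text{almost surely}.$$
*For a finite state prior, the posterior of $C$ also concentrates on $C_0$ if $C_0<K_0^2$. If $C_0\le C^\star(\mathbf k_0)$, the posterior concentrates on every neighborhood of the true $(P,\mathbf f)$, up to relabeling.*

Given Theorems 2 and 3, this follows by the martingale method of Doob (1949), as used for finite mixtures by Miller (2022).

### 2.5 Length of the Observation Window

Lemma 1 of Sarkar and Dunson (2018) uses $(2C^q+1)q$ consecutive observations and asks only that the emissions be distinct. Linear independence shortens the window exponentially, and without it no such shortening is possible.

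**Theorem 5.**

**(a)** *Two stationary HOHMMs of maximal order $q$, each with linearly independent emissions, are equivalent if they give the same law to $2q+1$ consecutive observations.*

**(b)** *Let $C\ge13$ and $q\ge2$. There are two stationary HOHMMs with $C$ states, order $q$, binary observations, distinct emissions and ergodic nonsingular $\widetilde P$ that are not relabelings of each other, yet give the same law to $\lfloor(C-7)/3\rfloor^q$ consecutive observations.*

Lower bounds on window length for first order HMMs appear in Sharan et al. (2017). In (b) the transition matrix must also have the shift structure (2), with the number of states fixed as $q$ grows.

## 3 Discussion

For the factorization (1), lag selection and state recovery have different limits. The lags are generically identifiable for any number of states. With nonparametric emissions, the states are generically identifiable exactly up to $C^\star(\mathbf k)$. The inequality can be checked for each posterior draw. With ten states, for example, any profile with two important lags satisfies it, while a single lag needs rank at least five. Above the threshold, an interpretation of the states may depend on further assumptions, such as a parametric emission family.

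The results have limitations. Theorems 1(a) and 2 exclude null sets, and Theorem 4 excludes a set of prior probability zero and gives no rate. At the boundary value $C=\kappa(\mathbf k)+1>2$, we prove non-identifiability only on an open set. Contraction rates, and the exact threshold for linearly dependent emissions, remain to be found.

---

# Supplementary Materials

**Summary.** We prove Theorems 3, 2 and 1 in that order, followed by Theorems 4 and 5. Throughout, $\mathbf 1$ is a vector of ones and $e_c$ is a standard basis vector.

## S.1 Proof of Theorem 3

### S.1.1 A Linear Representation

Call the pairs $(j,m)$ with $j\in S$ and $1\le m\le j$ *slots*. Slot $(j,m)$ holds the message that will act through lag $j$ after $m$ further steps. Put $N=\prod_jk_j^{\,j}$ and $\mathbb R^N=\bigotimes_{(j,m)}\mathbb R^{k_j}$. For a word $u$ of length $q$, let
$$\omega(u)=\bigotimes_{(j,m)}\pi^{(j)}(u_{q+m-j}).\tag{S.1}$$
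For a $K\times K$ matrix $B$, let $\widehat B$ act as $B$ on the slots $(j,1)$, $j\in S$, and as the identity elsewhere. For a $k_j\times k_j$ matrix $X$, let $X_{j,m}$ act as $X$ on slot $(j,m)$ alone.

Let $\Sigma$ be the permutation matrix that, acting on row vectors, moves slot $(j,m)$ to $(j,m-1)$, where $(j,0)$ means $(j,j)$. Thus $\Sigma^{-1}X_{j,m}\Sigma=X_{j,m-1}$.

The slots $(j,1)$ of $\omega(u)$ hold $\pi[u]$, and $\pi[u]^{\mathsf T}A_c=P(c\mid u)\pi(c)^{\mathsf T}$. Hence
$$\omega(u)^{\mathsf T}\widehat{A_c}\Sigma=P(c\mid u)\,\omega(u_2\cdots u_qc)^{\mathsf T}.$$
With $M(g)=\widehat{A(g)}\Sigma$ and $\rho=E\,\omega(c_{1-q}\cdots c_0)$, it follows that
$$E\prod_{t=1}^ng_t(y_t)=\rho^{\mathsf T}M(g_1)\cdots M(g_n)\mathbf 1.\tag{S.2}$$
The matrix $M=\widehat A\Sigma$ is stochastic, with stationary vector $\rho$. If $A$ has positive entries, so does $M^q$, and then $M$ determines $\rho$.

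A representation of the form (S.2) is *minimal* if the vectors $\rho^{\mathsf T}M(g_1)\cdots M(g_n)$ span $\mathbb R^N$ and the vectors $M(g_1)\cdots M(g_n)\mathbf 1$ do too. We use the following standard fact (Schützenberger, 1961; Berstel and Reutenauer, 2011, Chapter 2). If one representation is minimal, any other representation of the same moments has dimension at least $N$, and one of dimension $N$ satisfies
$$M'(g)=G^{-1}M(g)G\quad\text{for all }g\tag{S.3}$$
for some invertible $G$. The usual statement for finite alphabets suffices, because $g\mapsto(M(g),M'(g))$ is linear with finite dimensional range.

### S.1.2 Recovering the Slots

For a set $J$ of slots, let $\mathcal E_J$ be the algebra of matrices acting only on $J$. Then $\mathcal E_J\cap\mathcal E_{J'}=\mathcal E_{J\cap J'}$, and the commutant of $\mathcal E_J$ is $\mathcal E_{J^c}$. Put $\mathcal I=\mathcal E_{\{(j,1):j\in S\}}$.

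In a regular model, the matrices $M(g)M^{-1}=\widehat{A(g)A^{-1}}$ generate $\mathcal I$. The algebra generated by the $M(g)$ contains $M^{-1}$, hence $\mathcal I$, hence $\Sigma$, and hence every $X_{j,m}$. It is therefore $\mathbb R^{N\times N}$, so (S.2) is minimal.

Under either hypothesis of the theorem, (S.3) now holds. If the hypothesis is $\mathbf k'=\mathbf k$, then (S.3) shows that $M'$ is invertible and that the $M'(g)M'^{-1}$ generate an algebra of dimension $K^2$. So both models are regular in either case.

Let $\mathcal J$ be the commutant of $\mathcal I$, and define
$$\mathcal O_1=M^{-1}\mathcal IM,\qquad \mathcal O_{n+1}=M^{-1}(\mathcal O_n\cap\mathcal J)M.$$
Conjugation by $\widehat A$ preserves $\mathcal I$ and fixes $\mathcal J$ pointwise. Induction therefore gives
$$\mathcal O_n=\mathcal E_{\{(j,\,j-n+1)\,:\,j\in S,\ j\ge n\}}.$$
Thus $\mathcal O_j\cap\mathcal I$ is the algebra of slot $(j,1)$ if $j\in S$, and consists of the scalars otherwise. In particular,
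$$k_j^2=\dim(\mathcal O_j\cap\mathcal I)\qquad\text{for all }j\ge1.\tag{S.4}$$

All these algebras are defined from the matrices $M(g)$ alone. The map $\Phi(B)=G^{-1}BG$ carries them onto their counterparts in the second model, so $\mathbf k'=\mathbf k$.

Every automorphism of a full real matrix algebra is inner. Hence there are invertible $\Gamma_j$ with $\Phi(X_{j,1})=(\Gamma_j^{-1}X\Gamma_j)_{j,1}$. For $m<j$ we have $X_{j,m+1}=MX_{j,m}M^{-1}$, and the same identity holds with $M'=\Phi(M)$. It follows that
$$\Phi(X_{j,m})=(\Gamma_j^{-1}X\Gamma_j)_{j,m}\quad\text{for every slot}.$$
The slot algebras generate $\mathbb R^{N\times N}$, so $\Phi$ is conjugation by $\bigotimes_{(j,m)}\Gamma_j$. This matrix commutes with $\Sigma$. Canceling $\Sigma$ in (S.3) gives (4). ∎

## S.2 Proof of Theorem 2

### S.2.1 Background

Let $\mathcal X\subset\mathbb R^{K\times K}$ be the cone of matrices $a(\bigotimes_{j\in S}b_j)^{\mathsf T}$, with $a\in\mathbb R^K$ and $b_j\in\mathbb R^{k_j}$. It is the real cone over the Segre variety $\mathbb P^{K-1}\times\prod_{j\in S}\mathbb P^{k_j-1}$. It is irreducible, smooth away from zero, and spans $\mathbb R^{K\times K}$. Its dimension is $K+\sum_j(k_j-1)$, so its codimension is $\kappa=\kappa(\mathbf k)$. Write $T_B\mathcal X$ for its tangent space at $B$, and put $W=\operatorname{span}(A_1,\dots,A_C)$.

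We use the **generalized trisecant lemma**. If an irreducible complex projective variety spans its ambient space and has codimension $\kappa$, then the span of $C\le\kappa$ general points of the variety contains no other point of it (Flenner et al., 1999, Theorem 4.6.14; see also Johnston et al., 2023, Section 1.1).

Linearly independent emissions have bounded *dual functions* $g_c$ satisfying $f_a(g_c)=1\{a=c\}$. For such emissions, $A(g)$ ranges over all of $W$.

**Lemma 1.** *For generic $\theta$:*

*(a) the vectors $\pi[u]$ span $\mathbb R^K$, and the unfolding of $P$ along lag $j$ has rank $k_j$;*

*(b) the $\lambda(c)$ span a space of dimension $\min(C,K)$, and $\dim W=\min(C,K^2)$;*

*(c) if $C>K$, the model is regular for every linearly independent $\mathbf f$;*

*(d) if $C\le\kappa$, then $W\cap\mathcal X=\bigcup_c\mathbb RA_c$;*

*(e) if $C>\kappa$, then $T_{A_1}\mathcal X+\operatorname{span}(A_2,\dots,A_C)=\mathbb R^{K\times K}$.*

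*Proof.* Since $k_j\le C$, the vectors $\pi^{(j)}(c)$ generically span $\mathbb R^{k_j}$. This gives the first claim in (a). The unfolding has rank at most $k_j$, with equality when these vectors span and $\lambda_h(c)=1\{c=h_j\}$. Equality is therefore generic.

Properties (b)–(e) depend only on the tuple $(A_c)$. They are unchanged if it is replaced by $(DA_c)$, with $D$ an invertible diagonal matrix. Tuples of positive matrices are Zariski dense in $\mathcal X^C$, and each such tuple is $(DA_c(\theta))$ for a positive diagonal $D$ and an interior $\theta$. So it suffices to prove each property on a nonempty Zariski open subset of $\mathcal X^C$.

For (b) and (e), this follows because $\mathcal X$ spans $\mathbb R^{K\times K}$. For (d), it is the trisecant lemma. The conditions in (c) are Zariski open, so one example suffices. Take
$$A_c=e_ce_c^{\mathsf T}\ \ (c\le K),\qquad A_{K+1}=t\mathbf 1\mathbf 1^{\mathsf T},\qquad A_c=0\ \ (c>K+1).$$
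As $t\to0$, the matrices $A_cA^{-1}$, $c\le K$, and $t^{-1}A_{K+1}A^{-1}$ tend to $e_ce_c^{\mathsf T}$ and $\mathbf 1\mathbf 1^{\mathsf T}$. These limits generate $\mathbb R^{K\times K}$, so (c) holds for small $t\neq0$. ∎

By (a), a generic $P$ determines the subspaces $U_j\subset\mathbb R^C$ spanned by the functions $\pi_h^{(j)}(\cdot)$. Each is a $k_j$-dimensional subspace containing $\mathbf 1$ and contributes $(C-k_j)(k_j-1)$ free parameters. Given these subspaces, $P$ has $(C-1)K$ free parameters. This verifies (3).

We next define two spaces that depend only on the observed law. Let $V_2$ be the span of the signed measures $E[\phi\,1\{y_0\in\cdot\}]$, where $\phi$ is a finite product of bounded functions $g_t(y_t)$ with $t\ne0$. Define $V_1$ in the same way using only $t<0$. In any finite state model, $V_1\subset V_2\subset\operatorname{span}\mathbf f$.

**Lemma 2.** *Let $\theta$ be as in Lemma 1 and let $\mathbf f$ be linearly independent. Then*
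$$\dim V_1=\min(C,K),\qquad \dim V_2=\min(C,K^2).$$
*If $C\le K^2$, every equivalent model has $C'\ge C$. If moreover $C'=C$, then $\mathbf f'$ is linearly independent and $f_c=\sum_aR_{ca}f'_a$ for an invertible matrix $R$ with $R\mathbf 1=\mathbf 1$. The laws $\mu,\mu'$ of the latent chains then satisfy*
$$\mu'(a_1\cdots a_n)=\sum_{c_1,\dots,c_n}\mu(c_1\cdots c_n)\prod_{i=1}^nR_{c_ia_i}\qquad\text{for all }n.\tag{S.5}$$

*Proof.* Every latent word has positive probability. Using dual functions, $V_1$ is therefore spanned by the measures $\sum_cP(c\mid u)f_c$. Its dimension is $\min(C,K)$ by Lemma 1(a,b). If $C\le K$, this also gives $\dim V_2=C$. If $C>K$, the model is regular and (S.2) is minimal. Then $V_2$ is spanned by the entries of the matrix valued measure $\sum_cf_cA_c$, so $\dim V_2=\dim W$.

If $C\le K^2$, then $\operatorname{span}\mathbf f=V_2\subset\operatorname{span}\mathbf f'$. This gives $C'\ge C$, and gives the invertible matrix $R$ when $C'=C$. Comparing total masses shows that $R\mathbf 1=\mathbf 1$. Comparing coefficients of $f'_{a_1}\otimes\cdots\otimes f'_{a_n}$ in the law of $y_{1:n}$ gives (S.5). ∎

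### S.2.2 Models with at Most $K$ States

**Lemma 3.** *Let $C\le K$. For generic $\theta$, the following holds. If $R$ is invertible, $R\mathbf 1=\mathbf 1$, and (S.5) defines a Markov chain $\mu'$ of order at most $q$, then $R$ is a permutation matrix.*

*Proof.* For words $u,w\in[C]^q$, let $P(w\mid u)$ be the probability that the block $w$ follows $u$. For $x\in\mathbb C^C$, put $x^w=\prod_ix_{w_i}$ and define the $C^q\times C^q$ matrix
$$H_x(u,v)=\sum_{w\in[C]^q}P(w\mid u)\,x^w\,P(v\mid w).$$
If $x$ is column $a$ of $R$, then by (S.5) the matrix with entries $\mu'(u\,a^q\,v)$ equals
$$(R^{\otimes q})^{\mathsf T}\operatorname{diag}\{\mu(u)\}\,H_x\,R^{\otimes q}.$$
The Markov property of $\mu'$ makes its rank at most one. Hence $\operatorname{rank}H_x\le1$.

We show that, for generic $\theta$, this forces $x$ onto a coordinate axis. Every column of $R$ then has one nonzero entry. Together with invertibility and $R\mathbf 1=\mathbf 1$, this proves the lemma.

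**Step 1: reduction to one parameter value.** The entries of $H_x$ are polynomials in $\theta$, so we may let $\theta$ range over the complex affine hull of $\Theta_{C,\mathbf k}$. The $2\times2$ minors of $H_x$ always vanish at $x=e_c$. Call $\theta$ *good* if:

- (G1) the minors have no common zero off the coordinate axes;
- (G2) for each $c$, their differentials at $x=e_c$ have no common null vector $\xi\ne0$ with $\xi_c=0$.

The good set is open in the Euclidean topology. Indeed, (G2) is an open condition. Suppose $\theta_n$ tends to a good $\theta$ and has a common zero $x_n$ off the axes. By compactness of projective space and (G1), we may rescale and pass to a subsequence so that $x_n=e_c+\xi_n$, where $(\xi_n)_c=0$ and $0\ne\xi_n\to0$. The minors for $\theta_n$ vanish at both $e_c$ and $x_n$. By Taylor expansion, any limit point of $\xi_n/\|\xi_n\|$ violates (G2).

The good set is also constructible, by Chevalley's theorem. A constructible set with nonempty Euclidean interior contains a nonempty Zariski open set. It thus suffices to find one good point, whose entries may be negative.

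**Step 2: lowering the ranks.** Padding the vectors $\pi^{(j)}(c)$ with zeros realizes any transition tensor with smaller ranks. We may therefore assume that $\mathbf k$ is coordinatewise minimal subject to $k_q\ge2$ and $K\ge C$.

If $S=\{q\}$, then $k_q=C$. The rule $c_t=c_{t-q}$ gives $H_x=\operatorname{diag}(x^w)$. Its minors include $x_c^{2q-1}x_a$ for all $a\ne c$, so this point is good.

Suppose now that $|S|\ge2$. Lowering by one the rank of an important lag other than $q$ multiplies $K$ by at least $1/2$. Minimality therefore gives $C>K/2$. Also $\sum_j(k_j-1)\le K/2$. For two ranks $a,b$, this is the inequality $(a-2)(b-2)\ge0$, and the general case follows by merging ranks, since $(a-1)+(b-1)\le ab-1$. Hence
$$1+\sum_j(k_j-1)\le C\le K.\tag{S.6}$$

**Step 3: a point at which all constant words are absorbing.** Call $u\in[C]^q$ *mixed* if its letters at the important lags are not all equal. Choose the vectors $\pi^{(j)}(c)$, each with entries summing to one, so that:

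- (i) $\pi(1),\dots,\pi(C)$ are linearly independent;
- (ii) for every mixed $u$ and every state $b$, the vectors $\pi[u]$ and $\pi(c)$, $c\ne b$, are linearly independent.

These are finitely many Zariski open conditions, so it suffices to satisfy each separately. For (i), use distinct standard basis vectors of $\mathbb R^K$. For (ii), consider each letter $c$ that occurs at an important lag of $u$. Set $\pi^{(j)}(c)=e_1$ if it occurs at lag $j$, and $\pi^{(j)}(c)=e_2$ otherwise. Then $\pi[u]$ and these $\pi(c)$ are distinct standard basis vectors. Since $C\le K$, the remaining letters can be assigned basis vectors so that the $C$ vectors in (ii) are distinct.

Let $\Lambda:\mathbb R^K\to\mathbb R^C$ have rows $\lambda(c)^{\mathsf T}$, so that $P(\cdot\mid u)=\Lambda\pi[u]$. Choose $\Lambda$ generically in the affine space
$$\mathbf 1^{\mathsf T}\Lambda=\mathbf 1^{\mathsf T},\qquad \Lambda\pi(c)=e_c\quad(c\in[C]).\tag{S.7}$$
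These equations prescribe $\Lambda$ on $V=\operatorname{span}\{\pi(c)\}$, where it is injective, and otherwise only require it to preserve sums of entries. We can thereby ensure:

- (iii) $P(b\mid u)\ne0$ for every mixed $u$ and every $b$;
- (iv) $\Lambda$ is injective on each of finitely many prescribed subspaces $F\not\subset\mathbf 1^\perp$ with $\dim F\le C$.

Again each condition is Zariski open and can be met separately. For (iii), if $\pi[u]\in V$, its coefficient on $\pi(b)$ is nonzero by (ii). Otherwise $\Lambda\pi[u]$ can be any vector with sum one. For (iv), the space $F\cap\mathbf 1^\perp$ has dimension at most $C-1$. Extend the prescribed map on $V\cap F\cap\mathbf 1^\perp$ to an injection of $F\cap\mathbf 1^\perp$ into $\mathbf 1^\perp\subset\mathbb R^C$. Any further extension satisfying (S.7) is injective on $F$, since its kernel lies in $\mathbf 1^\perp$. The subspaces needed in (iv) appear in Step 4 and depend only on the $\pi^{(j)}(c)$.

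By (S.7), row $c^q$ of $H_x$ has the entry $x_c^q$ in column $c^q$ and zeros elsewhere. So $x_a^qx_c^q$ is a minor for all $a\neq c$, and (G1) holds.

**Step 4: verification of (G2).** Fix $c$ and a common null vector $\xi$ with $\xi_c=0$. Take $u=c^{q-1}b$ with $b\ne c$. For $a\ne c$, let $w^{i,a}$ be the word $c^q$ with its $i$th letter replaced by $a$, and put
$$\gamma_{i,a}=\xi_aP(w^{i,a}\mid u).$$
For $v\ne c^q$, the minor with rows $c^q,u$ and columns $c^q,v$ is $x_c^qH_x(u,v)$. Differentiating at $e_c$ gives $\sum_{i,a}\gamma_{i,a}P(v\mid w^{i,a})=0$. Hence
$$\sum_{i,a}\gamma_{i,a}\{P(v\mid w^{i,a})-P(v\mid c^q)\}=0\tag{S.8}$$
for $v\ne c^q$. It also holds for $v=c^q$, because the left side sums to zero over $v$.

Group the slots in (S.1) by $m$, writing $\omega(w)=\bigotimes_{m=1}^q\omega_m(w)$. Then
$$P(v\mid w)=\prod_{m=1}^q\{\Lambda_{v_1\cdots v_{m-1}}\omega_m(w)\}_{v_m},$$
where
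$$\Lambda_{v_1\cdots v_{m-1}}z=\Lambda\Big(\bigotimes_{j\in S,\,j<m}\pi^{(j)}(v_{m-j})\otimes z\Big).$$
Let $F_m$ be the span of the product vectors that differ from $\omega_m(c^q)$ in at most one factor. It contains $\omega_m(c^q)$ and every $\omega_m(w^{i,a})$. By (S.6), $\dim F_m\le C$. By (iv), we may assume that every $\Lambda_{v_1\cdots v_{m-1}}$ is injective on $F_m$.

Consider the linear map on $\bigotimes_mF_m$ given by
$$\bigotimes_mz_m\longmapsto\Big(\prod_m\{\Lambda_{v_1\cdots v_{m-1}}z_m\}_{v_m}\Big)_{v\in[C]^q}.$$
It is a composition of $q$ injective maps: the $m$th applies $\Lambda_{v_1\cdots v_{m-1}}$ to the $m$th factor, separately for each $v_1\cdots v_{m-1}$. Thus (S.8) implies
$$\sum_{i,a}\gamma_{i,a}\{\omega(w^{i,a})-\omega(c^q)\}=0.$$
Sum out all slots except the slots $(j,j)$, which hold $\pi(w_q)$. This leaves
$$\sum_{a\ne c}\gamma_{q,a}\{\pi(a)-\pi(c)\}=0,$$
so $\gamma_{q,a}=0$ by (i).

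Finally, $P(w^{q,a}\mid u)$ is a product of $q$ one-step terms. The context of the $i$th term has $b$ at lag $i$ and $c$ elsewhere. If $i\in S$, this context is mixed and the term is nonzero by (iii). If $i\notin S$, then $i<q$, the new letter is $c$, and the term equals one. Hence $P(w^{q,a}\mid u)\ne0$ and $\xi_a=0$. This proves (G2). ∎

### S.2.3 Completion of the Proof

Let $\Theta^\circ_{C,\mathbf k}$ be a set of interior points, defined by the nonvanishing of a nonzero polynomial, on which Lemma 1 holds and, when $C\le K$, Lemma 3 holds.

**Lemma 4.** *If $C\le C^\star(\mathbf k)$, $\theta\in\Theta^\circ_{C,\mathbf k}$ and $\mathbf f$ is linearly independent, then every equivalent model of the same type is a relabeling.*

*Proof.* Since $C^\star<K^2$, all of Lemma 2 applies. If $C\le K$, Lemma 3 shows that $R$ is a permutation matrix.

Otherwise $K<C\le\kappa$, and Theorem 3 applies. As $\mathbf f'$ is linearly independent, (4) shows that the matrices $\Gamma A'_c\Gamma^{-1}$ form a basis of $W$. They lie in $\mathcal X$, because $\Gamma$ is a tensor product. By Lemma 1(d), after relabeling they equal $t_cA_c$ for some scalars $t_c$. Taking $g=1$ in (4) gives $t_c=1$, and general $g$ then gives $f'_c=f_c$. Again $R$ is a permutation matrix.

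In both cases (S.5) shows that the latent laws agree after relabeling. All words have positive probability, so the transition tensors agree too. ∎

*Proof of Theorem 2.* By Lemma 2, $C\le K$ if and only if $\dim V_1=\dim V_2$. So either $C\le K$ and $C'\le K'$, or $C>K$ and $C'>K'$.

In the first case, $C=\dim V_1=C'$. By symmetry we may assume $q'\le q$. Lemmas 2 and 3 show that the models are relabelings, and Lemma 1(a) gives $\mathbf k'=\mathbf k$. In the second case both models are regular, and Theorem 3 gives $\mathbf k'=\mathbf k$.

Lemma 2 now gives $\min(C,K^2)=\min(C',K^2)$. If $C\le C^\star<K^2$, then $C'=C$ and Lemma 4 applies. ∎

## S.3 Proof of Theorem 1

### S.3.1 Part (a)

Lemma 2 gives $C'\ge C$, and Lemma 4 handles competitors of the same type. There are countably many rank profiles. It therefore remains to fix $\mathbf k'\ne\mathbf k$ with $d(C,\mathbf k')\le d(C,\mathbf k)$ and to exclude competitors of type $(C,\mathbf k')$ for almost every $\theta$.

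Write $\mu\sim\mu'$ if (S.5) holds for an invertible $R$ with $R\mathbf 1=\mathbf 1$. This is an equivalence relation, and by Lemma 2 any competitor satisfies it. Conversely, if $\mu\sim\mu'$, the two chains give equivalent models for some linearly independent emissions. To see this, take distributions
$$f'_a=(1-\delta)\mathbf 1/C+\delta e_a,\qquad f_c=\sum_aR_{ca}f'_a$$
on $[C]$, with $\delta>0$ small. Theorem 2 therefore applies to $\sim$.

Let $\mathcal P_{\mathbf k}$ and $\mathcal P^\circ_{\mathbf k}$ be the sets of transition tensors arising from $\Theta_{C,\mathbf k}$ and $\Theta^\circ_{C,\mathbf k}$. Let $\mathcal Z$ be the set of pairs $(P,P')\in\mathcal P^\circ_{\mathbf k}\times\mathcal P_{\mathbf k'}$ that have stationary laws with $\mu\sim\mu'$. The equations (S.5) are polynomial in $P,P',R$ and the stationary $q$-marginals, so finitely many of them imply the rest. Hence $\mathcal Z$ is semialgebraic. We bound its dimension using standard facts from Bochnak et al. (1998, Section 2.8).

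By Theorem 2, the projection of $\mathcal Z$ to $P'$ lies in $\mathcal P_{\mathbf k'}\setminus\mathcal P^\circ_{\mathbf k'}$. Since $\mathcal P^\circ_{\mathbf k'}$ is semialgebraic and dense in $\mathcal P_{\mathbf k'}$, this difference has dimension less than $d(C,\mathbf k')$.

The projection has finite fibers. Indeed, $\mu$ is mixing, so (S.5) makes $\mu'$ mixing, and each $P'$ has only finitely many ergodic stationary laws. If two tensors in $\mathcal P^\circ_{\mathbf k}$ are related to the same $\mu'$, they are related to each other, and are relabelings by Theorem 2.

Consequently
$$\dim\mathcal Z<d(C,\mathbf k')\le d(C,\mathbf k).$$
Some polynomial therefore vanishes on the projection of $\mathcal Z$ to $P$ without vanishing on all of $\mathcal P_{\mathbf k}$. Its pullback to $\Theta_{C,\mathbf k}$ is a nonzero polynomial, whose zero set is Lebesgue null. ∎

### S.3.2 Part (b)

Fix an interior $\theta$. Call $x=(x_2,\dots,x_C)\ne0$ *admissible* if $|x_c|<1/L$ for all $c$ and
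$$A_0=A_1+\sum_{c\ge2}x_cA_c\tag{S.9}$$
belongs to $\mathcal X$ and has positive entries. Given such an $x$, put $A'_1=A_0$, $f'_1=f_1$, and
$$A'_c=(1-x_c)A_c,\qquad f'_c=\frac{f_c-x_cf_1}{1-x_c}\qquad(c\ge2).$$
The $f'_c$ are probability distributions because $f_1\le Lf_c$. Each $A'_c$ factors as $\lambda'(c)\pi'(c)^{\mathsf T}$, with $\lambda'(c)$ positive and $\pi'(c)$ a tensor product of probability vectors. Also $\sum_c\lambda'(c)=A\mathbf 1=\mathbf 1$. We thus have a model of type $(C,\mathbf k)$.

Substitution gives $A'(g)=A(g)$, so the models are equivalent by (S.2). If $x_c\ne0$, linear independence shows that $f'_c\notin\{f_1,\dots,f_C\}$. The stationary probability of state $c\ge2$ is multiplied by $1-x_c$. Distinct admissible vectors therefore give distinct emissions and distinct transition tensors. It remains to find admissible vectors.

**The case $C\ge\kappa+2$.** For generic $\theta$, Lemma 1(e) says that the affine map (S.9) is transverse to $\mathcal X$ at $x=0$. Near zero, the solutions of $A_0\in\mathcal X$ form a manifold of dimension $C-1-\kappa\ge1$. All its sufficiently small nonzero points are admissible.

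**The case $C=\kappa+1>2$.** Either some $k_j\ge3$ or $|S|\ge2$. Restricting each tensor factor to a subspace, we find inside the Segre variety a copy $Y$ of
$$\mathbb P^2\times\mathbb P^2\subset\mathbb P^8\qquad\text{or}\qquad\mathbb P^1\times\mathbb P^1\times\mathbb P^1\subset\mathbb P^7.$$
Both have codimension four and degree six. A general $\mathbb P^4$ meets $Y$ transversally in six points, which span that $\mathbb P^4$ (Harris, 1992, Lecture 18). So five general real points $A_1,\dots,A_5$ of $Y$ span such a space. The sixth point $A_0$ is real, since complex conjugation preserves the intersection.

The intersection of $T_{A_0}\mathcal X$ with the linear span of $Y$ is the tangent space to the cone over $Y$. This follows by projecting each tensor factor onto its chosen subspace. Transversality thus gives
$$T_{A_0}\mathcal X\cap\operatorname{span}(A_1,\dots,A_5)=\mathbb RA_0.$$
Here $\kappa\ge4$. Since $\mathcal X$ spans $\mathbb R^{K\times K}$, we can add $\kappa-4=C-5$ real points $A_6,\dots,A_C\in\mathcal X$ so that
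$$T_{A_0}\mathcal X+\operatorname{span}(A_1,\dots,A_C)=\mathbb R^{K\times K}.\tag{S.10}$$

We now move this configuration into the parameter space. In each tensor factor, choose a linear form $\ell$ that is nonzero on the $C+1$ vectors involved, and change their signs so that $\ell$ is positive on them. For small $\delta>0$, the map $z\mapsto\ell(z)\mathbf 1+\delta z$ is invertible and makes all these vectors positive. These operations preserve $\mathcal X$ and (S.10). We may therefore assume that $A_0,\dots,A_C$ have positive entries.

Write $A_0=\sum_{c\ge1}x_cA_c$. At least two coefficients are nonzero and at least one is positive. Reorder the $A_c$ and rescale them by positive constants so that $x_1=1$ and $|x_c|<1/L$ for $c\ge2$. Multiply all the matrices on the left by a positive diagonal matrix so that $\sum_{c\ge1}A_c\mathbf 1=\mathbf 1$. This gives an interior $\theta$ with an admissible $x$.

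Since $A_0\in T_{A_0}\mathcal X$, equation (S.10) says that (S.9) is transverse to $\mathcal X$ at this $x$. By the implicit function theorem, every nearby $\theta$ also has an admissible vector. ∎

## S.4 Proof of Theorem 4

We first show that the infinite state model is almost surely regular. Condition on $\mathbf k$, $\lambda_0$ and any shared emission parameters. Write
$$\lambda_h(c)=G_h(c)\Big/\sum_aG_h(a),$$
with independent Gamma variables $G_h(c)$ of shapes $\alpha\lambda_0(c)>0$. Then $A_c=DG(c)\pi(c)^{\mathsf T}$ for a positive diagonal matrix $D$.

Any finite collection of the vectors $G(c)$ and $\pi^{(j)}(c)$ has a joint density. So almost surely $\pi(1),\dots,\pi(K)$ is a basis of $\mathbb R^K$, and $A_1,\dots,A_{K^2}$ is a basis of $\mathbb R^{K\times K}$. Given the $\pi(c)$ and the $G(c)$ with $c>K$, the matrix $\sum_cG(c)\pi(c)^{\mathsf T}$ has a density. Hence $A$ is almost surely invertible.

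Expand $A(g)=\sum_{i\le K^2}(f_i+\nu_i)(g)A_i$. The $\nu_i$ are finite signed measures, since $\sum_c\|A_c\|<\infty$, and they depend only on $\theta$ and the $f_c$ with $c>K^2$. The emission prior gives zero mass to each finite dimensional space of signed measures, since otherwise finitely many draws would be dependent with positive probability. Conditioning successively, the measures $f_i+\nu_i$ are therefore almost surely linearly independent. Thus $A(g)$ ranges over all matrices, and the model is regular.

For either class of priors, we now have a Borel set $\Omega$ of prior probability one on which Theorem 2 or Theorem 3 applies to every pair of equivalent models. On $\Omega$, the bound $P(1\mid u)\ge\min_h\lambda_h(1)>0$ makes the latent chain uniformly ergodic. By the ergodic theorem, the law of the observed process is almost surely a measurable function of $y_1,y_2,\dots$.

Let $B\subset\Omega$ be a Borel union of equivalence classes of $\Omega$. The observed laws arising from $B$ and from $\Omega\setminus B$ form disjoint analytic sets. By Lusin's separation theorem, a Borel set separates them. Hence the indicator $1_B$ of the parameter is almost surely a measurable function of the observations. Martingale convergence gives
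$$\Pi(B\mid y_{1:T})\to1_B$$
almost surely under the joint law of the parameter and the data.

Apply this to the countably many sets that specify $\mathbf k$. For finite state priors, apply it also to the sets that specify a type with $C<K^2$. For each type with $C\le C^\star$, apply it to a countable base of open sets for $(P,\mathbf f)$, each enlarged to include all relabelings. Theorems 2 and 3 show that the intersections of all these sets with $\Omega$ are unions of equivalence classes. Fubini's theorem completes the proof. ∎

## S.5 Proof of Theorem 5

### S.5.1 Part (a)

Let $\psi$ be a bounded function of $y_{1:(q+1)}$. In the first model, its conditional expectation given $(c_t)_{t\le q}$ and $(y_t)_{t\le0}$ is a function of $c_{1:q}$. Dual functions provide a bounded $\widetilde\psi(y_{1:q})$ with the same conditional expectation. Hence, in the first model,
$$E\{\phi\,(\psi-\widetilde\psi)\}=0\tag{S.11}$$
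for every bounded function $\phi$ of $(y_t)_{t\le0}$.

By hypothesis, (S.11) holds in the second model when $\phi$ depends only on $y_{(1-q):0}$. Using the dual functions of that model, we get $E(\psi-\widetilde\psi\mid c_{(1-q):0})=0$ there. By the Markov property, (S.11) then holds in the second model for every $\phi$.

For $n>2q+1$, the expectation of a product of functions of $n$ consecutive observations thus equals the expectation of a function of $n-1$ observations, with the same function in both models. Induction on $n$ proves equivalence. ∎

### S.5.2 Part (b)

Put $n=\lfloor(C-7)/3\rfloor$ and $\ell=n^q$. Use the $3(n+1)$ *paired states* $\{0,1,2\}\times\{0,\dots,n\}$. Call the other states *plain*; there are at least four. Fix a plain state $a$, and write $r_i=(i,0)$ for $i=0,1,2$.

Let $y_t\in\{-1,1\}$ have distinct conditional means $m(c)\in(-1,1)$, and choose signs $\sigma(c)\in\{-1,1\}$. Arrange that four plain states have
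$$(m,\sigma)=(\pm\tfrac12,1),\quad(\pm\tfrac13,-1).$$
Their four vectors $(m,\sigma,m\sigma)$ span $\mathbb R^3$ and sum to zero, so zero is interior to their convex hull.

**A family of long paths.** Start from $\eta_0=0^q$. Obtain $\eta_{i+1}$ from $\eta_i$ by deleting its last letter and prepending a letter of $[n]$. Taking the new letters from a de Bruijn sequence makes $\eta_0,\dots,\eta_\ell$ distinct. Let $\mathcal G_i$ be the set of words of paired states whose second coordinates spell $\eta_i$, and put $\mathcal G=\bigcup_{i<\ell}\mathcal G_i$.

For $w\in\mathcal G_i$ with $i<\ell$, let $b(w)$ be the paired state formed from the first coordinate of $w_q$ and the first letter of $\eta_{i+1}$. Then
$$\beta(w)=b(w)w_1\cdots w_{q-1}\in\mathcal G_{i+1}.$$
The map $\beta$ is injective on $\mathcal G$, and $b(w)\notin\{r_0,r_1,r_2,a\}$.

**The transition tensor.** For $v\in[C]^{q-1}$, let $B_v=\{c:vc\in\mathcal G\}$, which contains no plain state. We construct a nonsingular stochastic block $Q_v$ in (2), with positive entries in all columns outside $B_v$, such that
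$$Q_v\sigma=\delta\sigma(v_{q-1})e_{r_0},\qquad Q_v(m\sigma)=\delta\sigma(v_{q-1})e_{r_1},\qquad Q_vm=\delta\sigma(v_{q-1})e_{r_2},$$
$$Q_ve_c=\delta e_{b(vc)}\qquad(c\in B_v).$$

Choose a probability vector $p$ with support $[C]\setminus B_v$ that is orthogonal to $\sigma$, $m\sigma$ and $m$. These three vectors and the $e_c$, $c\in B_v$, are linearly independent in $p^\perp$. Their required images, divided by $\delta$, are linearly independent in $e_a^\perp$. Extend this assignment to an isomorphism $J:p^\perp\to e_a^\perp$, and set $J\mathbf 1=0$. Then $Q_v=\mathbf 1p^{\mathsf T}+\delta J$ has the required properties for all small $\delta>0$.

Thus $\widetilde P$ is nonsingular. A word outside $\mathcal G$ can be entered from each of its $C$ possible predecessors, and a word $w\in\mathcal G$ can be entered from $\beta(w)$. From any word we reach $a^q$ by appending copies of $a$. Going backward from any word, we follow $\beta$ until we leave $\mathcal G$ and then prepend copies of $a$, again reaching $a^q$. There is a loop at $a^q$, so $\widetilde P$ is ergodic. Let $\mu$ be its stationary distribution.

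**The observable moments.** For $\epsilon\in\{0,1\}$, define
$$(T_\epsilon h)(u)=\sum_cP(c\mid u)\,m(c)^\epsilon\,h(u_2\cdots u_qc).$$
The law of $y_{1:\ell}$ is determined by the moments
$$E\prod_{t=1}^\ell y_t^{\epsilon_t}=\mu^{\mathsf T}T_{\epsilon_1}\cdots T_{\epsilon_\ell}\mathbf 1.$$
For a nonempty word $z$ in $r_0,r_1,r_2$ of length at most $q$, put $h_z(u)=1\{u\text{ begins with }z\}\,\sigma(u_q)$. By construction,
$$T_0\mathbf 1=\mathbf 1,\qquad T_1\mathbf 1=\delta h_{r_2},\qquad T_\epsilon h_z=\delta h_{r_\epsilon z}\quad(|z|<q),$$
$$T_\epsilon e_w=\delta\,m(w_q)^\epsilon e_{\beta(w)}\qquad(w\in\mathcal G).$$
If $|z|=q$, then $h_z=\pm e_z$ with $z\in\mathcal G_0$. So any product of at most $\ell$ of these operators, applied to $\mathbf 1$, is a multiple of $\mathbf 1$, of some $h_z$, or of some $e_w$ with $w\in\mathcal G$. Each such function is constant on the set $\{a^{q-1}c:c\in[C]\}$.

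**The second model.** Choose nonzero $\nu,\xi\in\mathbb R^C$ with
$$\nu^{\mathsf T}\mathbf 1=\nu^{\mathsf T}m=0,\qquad\sum_c\mu(ca^{q-1})\xi_c=0.$$
Replace the positive block $Q_{a^{q-1}}$ by $Q_{a^{q-1}}+t\xi\nu^{\mathsf T}$, with $t\ne0$ small. The new matrix $\widetilde P'$ is stochastic, nonsingular and ergodic, and has the same stationary distribution $\mu$.

The new operators $T'_\epsilon$ agree with $T_\epsilon$ on every function that is constant on $\{a^{q-1}c:c\in[C]\}$. All moments of $y_{1:\ell}$ are therefore unchanged. The two models have the same distinct emissions and different transition tensors, so neither is a relabeling of the other. ∎

## References

Alexandrovich, G., Holzmann, H., and Leister, A. (2016). Nonparametric identification and maximum likelihood estimation for hidden Markov models. *Biometrika*, 103, 423–434.

Allman, E. S., Matias, C., and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37, 3099–3132.

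Balsells-Rodas, C., Matsui, T., Mediano, P. A. M., Wang, Y., and Li, Y. (2026). On the identifiability of regime-switching models with multi-lag dependencies. arXiv:2601.03325.

Berstel, J. and Reutenauer, C. (2011). *Noncommutative Rational Series with Applications*. Cambridge University Press.

Bocci, C., Chiantini, L., and Ottaviani, G. (2014). Refined methods for the identifiability of tensors. *Annali di Matematica Pura ed Applicata*, 193, 1691–1702.

Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Doob, J. L. (1949). Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*, 23–27. CNRS.

Dumont, T. (2014). Context tree estimation in variable length hidden Markov models. *IEEE Transactions on Information Theory*, 60. arXiv:1109.0392.

Flenner, H., O'Carroll, L., and Vogel, W. (1999). *Joins and Intersections*. Springer.

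Gassiat, E., Cleynen, A., and Robin, S. (2016). Inference in finite state space non parametric hidden Markov models and applications. *Statistics and Computing*, 26, 61–71.

Harris, J. (1992). *Algebraic Geometry: A First Course*. Springer.

Huang, Q., Ge, R., Kakade, S., and Dahleh, M. (2016). Minimal realization problems for hidden Markov models. *IEEE Transactions on Signal Processing*, 64. arXiv:1411.3698.

Johnston, N., Lovitz, B., and Vijayaraghavan, A. (2023). Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond. arXiv:2212.03851.

Miller, J. W. (2022). Consistency of mixture models with a prior on the number of components. arXiv:2205.03384.

Molnar, A., Garre-Rubio, J., Pérez-García, D., Schuch, N., and Cirac, J. I. (2018). Normal projected entangled pair states generating the same state. arXiv:1804.04964.

Sarkar, A. and Dunson, D. B. (2018). Bayesian higher order hidden Markov models. arXiv:1805.12201.

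Schützenberger, M. P. (1961). On the definition of a family of automata. *Information and Control*, 4, 245–270.

Sharan, V., Kakade, S., Liang, P., and Valiant, G. (2017). Learning overcomplete HMMs. arXiv:1711.02309.

Siddiqi, S., Boots, B., and Gordon, G. (2010). Reduced-rank hidden Markov models. In *Proceedings of the 13th International Conference on Artificial Intelligence and Statistics*.

Yang, Y. and Dunson, D. B. (2016). Bayesian conditional tensor factorizations for high-dimensional classification. *Journal of the American Statistical Association*, 111, 656–669.
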